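# CONVERGENCE OF THE RANDOM DIRECTIONS ALGORITHM FROM TYPICAL STARTING POINTS IN ARBITRARY BOUNDED REGIONS

Claude

*Autonomous unpublished manuscript*

Smith's bound for the Random Directions Algorithm (hit-and-run) covers every bounded open region in $R^n$, but calls for at least order $n2^n$ iterations. We study the error averaged over a uniform starting point, and give a two-sided geometric criterion for its decay in any bounded Borel region. Suppose the region fills a fixed fraction of an isotropic convex body and the accuracy is fixed. Then $\exp(n^{2/3}\log^{O(1)}n)$ iterations suffice, even if the region is disconnected, and the exponent $2/3$ cannot be lowered. For every convex enclosure, with fraction and error at most $1/4$, we determine the logarithm of the worst-case number of iterations up to constant factors and an additive logarithmic term.

Key Words: Monte Carlo, hit-and-run, nonconvex regions, rate of convergence.

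## 1. INTRODUCTION

Let $S\subset R^n$, $n\ge2$, be a bounded Borel set of content $V(S)>0$, and let $\lambda$ be the uniform distribution over $S$. At a point $x$, the Random Directions Algorithm draws a uniform unit vector $\theta$ and forms the line $\ell=x+R\theta$. It then moves to a uniform point of the line set $\ell\cap S$, staying at $x$ if that set has length zero. The resulting Markov chain $X_0,X_1,\dots$ is reversible with respect to $\lambda$. For open $S$, Smith [21, Theorem 3] proved
$$|P(X_m\in A\mid X_0=x)-\lambda(A)|\le\Big(1-\frac{\gamma_0}{n2^{n-1}}\Big)^{m-1},\tag{1}$$
where $\gamma_0$ is the fraction of the smallest enclosing ball that $S$ fills.

No bound valid for all $x$ can avoid an exponential factor. Only a fraction $2^{1-n}$ of the lines through a vertex of a cube enter the cube, so starting points close to the vertex have error nearly $(1-2^{1-n})^m$ or more. Such points are rare, however. We therefore consider
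$$\beta_m=\int_S\sup_A|P(X_m\in A\mid X_0=x)-\lambda(A)|\,\lambda(dx),\qquad T(S,\varepsilon)=\min\{m:\beta_m\le\varepsilon\}.$$
After $T(S,\varepsilon^2)$ iterations, the left side of (1) is at most $\varepsilon$ for all $A$ and all $x$ outside a set of $\lambda$-measure $\varepsilon$. An initial distribution with density at most $M$ relative to $\lambda$ has error at most $M\beta_m$.

We replace Smith's ball by any convex body $K\supseteq S$ and put $\gamma=V(S)/V(K)$. The body is used only in the analysis. Our results, all about $T(S,\varepsilon)$ with $\varepsilon\le1/4$, are as follows.

* Theorem 1 bounds $T(S,\varepsilon)$ above and below for each individual region, according to the gaps that can be opened in it by deleting a small subset.
* Theorem 2 gives an upper bound that, like (1), uses nothing about $S$ except $\gamma$. For isotropic $K$ and $\gamma\varepsilon\ge n^{-O(1)}$, it is $\exp(n^{2/3}\log^{O(1)}n)$.
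* Theorem 3 identifies the worst case of $\log T(S,\varepsilon)$ for every $K$ and $\gamma\le1/4$, up to constant factors and a logarithmic term. For the hypercube, with $n$ large and $\gamma\varepsilon\ge e^{-cn}$, it has order $n^{2/3}\log^{1/3}(1/\gamma\varepsilon)$.

We count iterations, not the cost of finding line sets. For convex $S$ our bounds are polynomial but weaker than the known ones.

## 2. BACKGROUND

The algorithm is due to Boneh and Golan [3] and Smith [21]. Polynomial bounds for convex regions were proved by Lovász [14] and Lovász and Vempala [16]. They were connected to isoperimetric constants by Chen and Eldan [5], Zhang [24], and Kook and Vempala [12]. The last paper obtains a spectral gap of order at least $1/(n^2C_{PI})$ for a convex body that contains a unit ball and has Poincaré constant $C_{PI}$.

Polynomial bounds without convexity require other structure. Abbasi-Yadkori et al. [1] analyze hit-and-run on suitably regular measure-preserving images of convex sets. For other walks, Chandrasekaran, Dadush and Vempala [4] treat star-shaped bodies, and Vempala and Wibisono [22] treat regions satisfying isoperimetry and a volume growth condition. These hypotheses exclude disconnected regions. We know of no published subexponential bound for regions of unrestricted shape.

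Several ideas below have antecedents. Our "reach" is a large-deviation version of the local step size of Lovász [14]. Hit-and-run was compared with random walk proposals by Rudolf and Ullrich [19]. Lemma 2 combines the removal of sparse cuts, as in Kannan, Vempala and Vetta [10], with entropy dissipation, as in Miclo [17]. Lemma 3 is the usual duality between energy and capacity.

**Notation.** The body $K$ has diameter $D$ and contains the ball of radius $r$ about the origin. Its uniform distribution is $\pi$. Throughout, $0<\varepsilon\le1/4$ and
$$\Lambda=\log\frac{nD}{r\gamma\varepsilon}>1 .$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We fix one sufficiently large absolute constant $C_0$.

Let $G$ be a standard normal vector and $\|z\|_K=\inf\{s>0:z\in sK\}$. Put
$$g_\sigma(x,A)=P(x+\sigma G\in A),\qquad w=E\|G\|_K\le\sqrt n/r .$$

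**Gaussian estimates.** For Borel sets $A,A'$,
$$g_\sigma(x,A)^2\le g_\sigma(y,A)\,e^{|x-y|^2/\sigma^2},\tag{2}$$
$$\int_Ag_\sigma(x,A')\,dx\le\sqrt{V(A)V(A')}\;e^{-\operatorname{dist}(A,A')^2/2\sigma^2}.\tag{3}$$
The first is the Euclidean case of Wang's Harnack inequality [23], and follows from Cauchy–Schwarz applied to the likelihood ratio. The second is the Davies–Gaffney inequality [6].

**Conductance.** Suppose a chain is reversible for a probability $\mu$, and the stationary flow out of each $A$ with $\mu(A)\le1/2$ is at least $\Phi\mu(A)$. Then its spectral gap is at least $\Phi^2/8$ (Lawler and Sokal [13]).

**Isoperimetry of the enclosure.** Let $\psi$ be the reciprocal of the Cheeger constant of $\pi$. Then $\psi\le D$ (Lovász and Simonovits [15]). The open $s$-neighborhood $A^s$ of a set $A$ satisfies
$$\pi(A^s)\ge e^{s/\psi}\pi(A)\quad\text{whenever }\pi(A^s)\le1/2.\tag{4}$$
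Following Gromov [7], define the separation distance
$$d_K(a)=\sup\{\operatorname{dist}(A,A'):A,A'\subseteq K,\ \pi(A)\ge a,\ \pi(A')\ge a\}.$$
E. Milman [18] proved that if $\pi(A^s)\ge3/4$ for every $A$ with $\pi(A)\ge1/2$, then $\psi\le Cs$. Hence $\psi\le Cd_K(1/4)$. For $a\le1/4$, enlarging both sets by (4) gives $d_K(a/32)\le d_K(a)+2\psi\log32$. Thus, with an absolute $C_1\ge1$,
$$d_K(a/32)\le C_1d_K(a)\qquad(0<a\le1/4).\tag{5}$$

**Isotropic enclosures.** Call $K$ isotropic if $\pi$ has mean zero and identity covariance. In that case:

* one may take $r=1$, and $D\le2(n+1)$ (Kannan, Lovász and Simonovits [9]);
* $\psi\le C\sqrt{\log n}$ (Klartag [11]);
* $w\le C\log^C(n+1)$ (Bizeul and Klartag [2]).

These three facts are used only to specialize our theorems to isotropic $K$.

## 3. A GEOMETRIC CRITERION FOR CONVERGENCE

For $t>0$, define the *reach* of $x\in S$ by
$$\rho_t(x)=\sqrt t\,\sup\{\sigma>0:g_\sigma(x,S)\ge e^{-t}\},$$
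with $\sup\emptyset=0$. Say that $S$ is *$(t,\alpha)$-split* if it has a Borel partition $A,A',Z$ such that
$$\lambda(A),\lambda(A')\ge\alpha,\qquad\lambda(Z)\le e^{-t/2},\qquad|x-y|\ge\rho_t(x)\ \text{ for all }x\in A,\ y\in A'.$$
We will show that splittings are the only obstruction to convergence.

Write $P(A|x)$ for the transition probability and $Q(A,B)=\int_AP(B|x)\,\lambda(dx)$ for the stationary flow. The length of $\ell\cap A$ is $|\ell\cap A|$, and $E_\theta$ averages over the direction of the line $\ell$ through $x$.

**Lemma 1:** For $x\in S$, Borel $A\subseteq S$ and $\sigma>0$,

a) $g_\sigma(x,A)\le C(D/\sigma)P(A|x)$;

b) $E_\theta|\ell\cap A|\le2\sqrt n\int_0^\infty g_s(x,A)\,ds$;

c) $\int_SE_\theta|\ell\cap S|^{-1}\,\lambda(dx)\le n/(2r\gamma)$.

**Proof:** Write $G=|G|\theta$, with independent factors. By Stirling's formula, the density of $|G|$ is bounded by an absolute constant. So $g_\sigma(x,A)\le(C/\sigma)E_\theta|\ell\cap A|$, and a) follows because $|\ell\cap S|\le D$.

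A change of variable gives
$$\int_0^\infty g_s(x,A)\,ds=\tfrac12E(|G|^{-1})\,E_\theta|\ell\cap A|.$$
Since $E(|G|^{-1})\ge n^{-1/2}$, this proves b).

For fixed $\theta$, Fubini's theorem bounds $\int_S|\ell\cap S|^{-1}dx$ by the $(n-1)$-dimensional content of the projection of $K$ along $\theta$. This is at most half the surface area of $K$, hence at most $nV(K)/2r$. This proves c). ∎

The next lemma passes from the flow across large cuts to convergence from single points. It makes no assumption about small subsets, which in a general region may be traps.

**Lemma 2:** Let $0<s\le1/3$ and $\Phi>0$. Suppose $Q(B,S\setminus B)>\Phi$ whenever $s\le\lambda(B)\le1-s$. Then for $m\ge1$,
$$\beta_m\le2s+\sqrt{\frac{32\,n\Lambda}{m\Phi^2}}.$$

**Proof:** *Removing the traps.* Consider the Borel sets $B$ with $\lambda(B)\le s$ and $Q(B,S\setminus B)\le\Phi\lambda(B)$. This family contains $\emptyset$ and is closed under increasing countable unions. Choose members $B_1\subseteq B_2\subseteq\cdots$, with $\lambda(B_{k+1})$ within $1/k$ of the supremum over members containing $B_k$. Their union $B$ lies in no member of larger measure. Put $U=S\setminus B$.

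Suppose that $A\subseteq U$, $0<\lambda(A)\le\lambda(U)/2$ and $Q(A,U\setminus A)\le\Phi\lambda(A)$. Then
$$Q(A\cup B,U\setminus A)\le\Phi\lambda(A\cup B)\le\Phi .$$
Since $\lambda(U\setminus A)\ge(1-s)/2\ge s$, the hypothesis forces $\lambda(A\cup B)<s$. So $A\cup B$ belongs to the family, contrary to the choice of $B$.

The chain on $U$ that rejects moves into $B$ therefore has conductance at least $\Phi$. For $h\in L^2(\lambda)$ with average $\bar h$ over $U$, it follows that
$$\mathcal E(h):=\tfrac12\iint(h(x)-h(y))^2\,Q(dx,dy)\ge\frac{\Phi^2}8\int_U(h-\bar h)^2d\lambda.\tag{6}$$

*Entropy after one iteration.* Let $\omega_n$ be the content of the unit ball. For almost every $x$, the law of $X_j$ given $X_0=x$ has a density $f_j^x$ relative to $\lambda$ for all $j\ge1$. As in [21], polar coordinates give
$$f_1^x(y)=\frac{2V(S)}{n\omega_n|x-y|^{n-1}|\ell\cap S|}\le\Big(\frac D{|\ell\cap S|}\Big)^n\Big(\frac{|\ell\cap S|}{|x-y|}\Big)^{n-1},$$
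where $\ell$ passes through $x$ and $y$.

Given $X_0$ and $\ell$, the probability that $|X_1-X_0|\le u|\ell\cap S|$ is at most $2u$. Hence $\log(|\ell\cap S|/|X_1-X_0|)$ has mean at most $\log 2e$. Write $\operatorname{Ent}f=\int f\log f\,d\lambda$. Jensen's inequality and Lemma 1c) yield
$$\int\operatorname{Ent}f_1^x\,\lambda(dx)\le n\log\frac{nD}{2r\gamma}+n\log2e\le n\Lambda.\tag{7}$$

*Loss of entropy.* On any probability space, a function $f\ge0$ with mean one satisfies
$$E(f\log f)\ge-2\log E\sqrt f\ge1-(E\sqrt f)^2=\operatorname{Var}\sqrt f .$$
Let $P_\theta$ average over the line sets of direction $\theta$, so that $f_{j+1}^x=E_\theta P_\theta f_j^x$. Apply the last inequality, after scaling, on each line set. By convexity of entropy,
$$\operatorname{Ent}f_j^x-\operatorname{Ent}f_{j+1}^x\ge E_\theta\big(\operatorname{Ent}f_j^x-\operatorname{Ent}P_\theta f_j^x\big)\ge\mathcal E\big(\sqrt{f_j^x}\big).$$
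Entropies are nonnegative. So by (7), some $j\le m$ satisfies $\int\mathcal E(\sqrt{f_j^x})\,\lambda(dx)\le n\Lambda/m$.

*Conclusion.* For this $j$ put $f=f_j^x$ and $h=\sqrt f$. Since $\|h+\bar h\|_{L^2(U,\lambda)}\le2$,
$$\|f-\bar h^21_U\|_1\le\delta(x):=2\|h-\bar h\|_{L^2(U,\lambda)}+\int_Bf\,d\lambda .$$
In particular $|1-\bar h^2\lambda(U)|\le\delta(x)$. Thus $\|f-1_U/\lambda(U)\|_1\le2\delta(x)$, and $\frac12\|f-1\|_1\le\delta(x)+\lambda(B)$.

Now average over $x$. By stationarity, the average of $\int_Bf\,d\lambda$ is $\lambda(B)\le s$. Inequality (6) and Cauchy–Schwarz then give the stated bound for $\beta_j$. Finally, $\beta_m\le\beta_j$. ∎

**Lemma 3:** Let $\varphi\in L^2(R^n)$ satisfy $E\varphi(x+\sigma G)\ge1$ for all $x$ in a Borel set $K'$. Then
$$V\{x\in S\cap K':g_\sigma(x,S)<e^{-t}\}\le e^{-t}\|\varphi\|_2^2 .$$
In particular, for all $\sigma,t>0$,
$$\lambda\{x:g_\sigma(x,S)<e^{-t}\}\le4e^{b\sigma-t}/\gamma\tag{8}$$
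with $b=2nw$. If $K=[-1,1]^n$, then (8) also holds with $b=9n$.

**Proof:** Let $F$ be the set in the first display, and let $\Gamma$ be convolution with the law of $\sigma G$. Its Fourier multiplier lies in $[0,1]$, so
$$\|\Gamma1_F\|_2^2\le\langle1_F,\Gamma1_F\rangle\le e^{-t}V(F).$$
Also $V(F)\le\langle1_F,\Gamma\varphi\rangle\le\|\Gamma1_F\|_2\|\varphi\|_2$. Together these prove the first claim.

For (8), take $K'=K$ and let $\varphi$ be twice the indicator of $(1+2\sigma w)K$. This is admissible because $P(\|G\|_K\le2w)\ge1/2$, and $\|\varphi\|_2^2\le4e^{2nw\sigma}V(K)$.

For the cube take $\varphi(y)=\prod_i\varphi_1(y_i)$, where $\varphi_1(y)$ equals $1$ for $|y|\le1$, equals $3$ for $1<|y|\le1+\sigma$, and vanishes elsewhere. For $s\ge0$,
$$P(G_1>s+1)\le e^{-1/2}P(G_1>s)\le\tfrac23P(G_1>s).$$
So at least a third of the mass leaving $[-1,1]$ receives weight $3$, and $E\varphi_1(x+\sigma G_1)\ge1$ for $|x|\le1$. Moreover $\|\varphi\|_2^2=(1+9\sigma)^nV(K)$. ∎

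Lemma 3 bounds the reach of most points from below, however irregular $S$ may be.

**Theorem 1:** Let $t\ge C_0\Lambda$.

a) If $S$ is not $(t,\varepsilon/8)$-split, then $T(S,\varepsilon)\le e^{9t}$.

b) If $S$ is $(t,2\varepsilon)$-split, then $T(S,\varepsilon)\ge e^{t/9}$.

**Proof:** a) Suppose $B,B'$ partition $S$, both have measure at least $\varepsilon/4$, and $Q(B,B')\le e^{-4t}$. We construct a splitting.

Put $\sigma_0=rn^{-3/2}$. By Lemma 1a), there is $N=Cn^{3/2}D/r$ such that $g_\sigma(x,F)\le NP(F|x)$ for all $F\subseteq S$ and $\sigma\ge\sigma_0$. Let $Z$ consist of the points $x$ with $g_{\sigma_0}(x,S)<e^{-t}$, together with the points whose probability of crossing the cut in one iteration is at least $e^{-3t}/4N$. By (8) and Markov's inequality,
$$\lambda(Z)\le(4e^2/\gamma+8N)e^{-t}\le e^{-t/2}\le\varepsilon/8 .$$

Take $x\in B\setminus Z$, $y\in B'\setminus Z$, and any $\sigma\ge\sigma_0$ with $g_\sigma(x,S)\ge e^{-t}$. Both $g_\sigma(x,B')$ and $g_\sigma(y,B)$ are at most $e^{-3t}/4$. In particular $g_\sigma(x,B)\ge e^{-t}/2$, and (2) gives
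$$\tfrac14e^{-2t}\le\tfrac14e^{-3t}e^{|x-y|^2/\sigma^2}.$$
Hence $|x-y|\ge\sigma\sqrt t$. Since $\sigma_0$ itself qualifies, taking the supremum over $\sigma$ gives $|x-y|\ge\rho_t(x)$. So $B\setminus Z$, $B'\setminus Z$, $Z$ is a $(t,\varepsilon/8)$-splitting, contrary to hypothesis.

Lemma 2 therefore applies with $s=\varepsilon/4$ and $\Phi=e^{-4t}$. It gives
$$T(S,\varepsilon)\le\lceil128\,n\Lambda\varepsilon^{-2}e^{8t}\rceil\le e^{9t}.$$

b) Let $A,A',Z$ be the splitting, put $F=S\setminus A$, and fix $\sigma>0$. We bound $\int_Ag_\sigma(x,F)\,\lambda(dx)$ in three parts.

* Moves into $Z$ contribute at most $\lambda(Z)$, by symmetry of the Gaussian kernel.
* Points with $\rho_t(x)<\sigma\sqrt t$ contribute at most $e^{-t}$, by the definition of the reach.
* The other points of $A$ are at distance at least $\sigma\sqrt t$ from $A'$. By (3), their moves into $A'$ contribute at most $e^{-t/2}$.

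The integral is thus at most $3e^{-t/2}$. It is also at most $(D/\sigma)^2$, since landing in $S$ requires $|G_1|,|G_2|\le D/\sigma$. Integrating the smaller bound over $\sigma$ and using Lemma 1b),
$$\int_AE_\theta|\ell\cap F|\,\lambda(dx)\le4\sqrt{3n}\,De^{-t/4}.$$
The ratio $|\ell\cap F|/|\ell\cap S|$ is at most its square root. Cauchy–Schwarz and Lemma 1c) therefore give
$$q:=Q(A,F)\le2\Big(\frac{n^{3/2}D}{r\gamma}\Big)^{1/2}e^{-t/8}.$$
The stationary chain crosses this cut within $m$ iterations with probability at most $2mq$. Testing the law of $X_m$ on the side where the chain started,
$$\beta_m\ge2\lambda(A)\lambda(F)-2mq\ge2\varepsilon-2mq .$$
Hence $T(S,\varepsilon)\ge\varepsilon/2q\ge e^{t/9}$. ∎

Thus $\log T(S,\varepsilon)$ is the level $t$ at which $S$ ceases to be split. This holds up to constant factors in $t$ and $\varepsilon$ and an additive $O(\Lambda)$.

## 4. CONVERGENCE RATES IN TERMS OF AN ENCLOSING BODY

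We now return to the setting of (1), where only the relative content of $S$ is known.

**Theorem 2:** Let $S$ be any Borel set filling a fraction $\gamma>0$ of a convex body $K$. Put $\Delta=\log\big(1+\frac{1-\gamma}{\gamma\varepsilon}\big)$. Then
$$T(S,\varepsilon)\le\Big(\frac{nD}{r\gamma\varepsilon}\Big)^{C}\exp\Big(C\,(nw\psi\Delta)^{2/3}\Big).$$
For $K=[-1,1]^n$ the factor $w$ may be omitted.

**Proof:** Take $b$ as in (8), and set
$$t=C_0\Lambda+(128\,b\psi\Delta)^{2/3},\qquad\sigma=t/4b .$$
By Theorem 1a), it is enough to rule out a $(t,\varepsilon/8)$-splitting $A,A',Z$.

Delete from $A$ the points with $g_\sigma(x,S)<e^{-t}$. By (8), their $\lambda$-measure is at most $4e^{-3t/4}/\gamma\le e^{-t/2}\le\varepsilon/16$. The remainder $A_1$ is at distance at least $d=\sigma\sqrt t$ from $A'$. Both $A_1$ and $A'$ have $\pi$-measure at least $a=\gamma\varepsilon/16$. The rest of $K$ has $\pi$-measure at most $\eta=1-\gamma+2\gamma e^{-t/2}$.

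The $d/2$-neighborhoods of $A_1$ and $A'$ are disjoint, so one of them has measure at most $1/2$. Applying (4) to it gives $e^{d/2\psi}\le1+\eta/a$. Hence
$$d\le32\psi\Delta+64\psi e^{-t/2}/\varepsilon .$$
Multiply by $4b$. Since $b\psi\le9n^{3/2}D/r$ and $t\ge C_0\Lambda$, we get $t^{3/2}\le128\,b\psi\Delta+1$. This contradicts the choice of $t$. ∎

Note that $\Delta\le\log(1/\gamma\varepsilon)$. For isotropic $K$, the facts quoted in Section 2 therefore give
$$\log T(S,\varepsilon)\le C\,n^{2/3}\log^C(n+1)\,\log^{2/3}\frac1{\gamma\varepsilon}+C\log\frac n{\gamma\varepsilon}.\tag{9}$$
When $\gamma\varepsilon\ge n^{-O(1)}$, the right side is $n^{2/3}\log^{O(1)}n$. The corresponding quantity obtained from (1) is always at least of order $n$.

The true exponent depends on the enclosure. Let $H_K(\sigma)$ be the median of $-\log g_\sigma(x,K)$ under $\pi$. By convexity, $g_\sigma(x,K)$ is nonincreasing in $\sigma$ for $x\in K$, so $H_K$ is nondecreasing. Define
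$$J_K(a)=\inf_{\sigma>0}\max\Big\{H_K(\sigma),\ \frac{d_K(a)^2}{\sigma^2}\Big\}.$$
The first term is the cost of staying in $K$ with a step of scale $\sigma$. The second is the cost of crossing the widest possible gap with that step. Let $T_K(\gamma,\varepsilon)$ be the supremum of $T(S,\varepsilon)$ over Borel sets $S\subseteq K$ with $\pi(S)=\gamma$.

**Theorem 3:** For every convex body $K$ and all $0<\gamma,\varepsilon\le1/4$,
$$c\,J_K(\gamma\varepsilon)-C\Lambda\le\log T_K(\gamma,\varepsilon)\le C\,J_K(\gamma\varepsilon)+C\Lambda .$$
The lower bound holds even if only open regions are allowed.

**Proof:** *Upper bound.* Let $\tau>J_K(\gamma\varepsilon)$, and choose $\sigma$ with $H_K(\sigma)<\tau$ and $d_K(\gamma\varepsilon)<\sigma\sqrt\tau$. Put $u=\gamma\varepsilon/32$. By (5),
$$0<d_K(u)\le C_1\sigma\sqrt\tau.\tag{10}$$

The closed set $M=\{x\in K:g_\sigma(x,K)\ge e^{-\tau}\}$ has $\pi(M)\ge1/2$. Let $K'$ consist of the points of $K$ within distance $2d_K(u)$ of $M$. The definition of $d_K$ gives $\pi(K\setminus K')<u$. By (2) and (10), $g_\sigma(x,K)\ge e^{-C_2\tau}$ on $K'$, where $C_2=2+4C_1^2$.

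Apply Lemma 3 with $\varphi=e^{C_2\tau}1_K$ and $t=2C_2\tau+C_0\Lambda$. It shows that $\rho_t\ge\sigma\sqrt t$ on $S$, except on a set of $\pi$-measure at most $u+e^{-C_0\Lambda}\le2u$.

In a $(t,\varepsilon/8)$-splitting, both $A$ and $A'$ would have $\pi$-measure at least $4u$. Deleting the exceptional points from $A$ would then give $d_K(u)\ge\sigma\sqrt t$. This contradicts (10), because $t>C_1^2\tau$. So Theorem 1a) gives $\log T(S,\varepsilon)\le9t$. Now let $\tau$ decrease to $J_K(\gamma\varepsilon)$.

*Lower bound.* We may assume $\tau=J_K(\gamma\varepsilon)/2>0$. Put $\sigma=d_K(\gamma\varepsilon)/\sqrt\tau$. The definition of $J_K$ forces $H_K(\sigma)\ge2\tau$. Therefore the open set
$$O=\{x\in\operatorname{int}K:g_\sigma(x,K)<e^{-\tau}\}$$
has $\pi(O)\ge1/2$.

Put $d=d_K(2\gamma\varepsilon)/2$. Choose two sets of $\pi$-measure at least $2\gamma\varepsilon$ at distance at least $d$, and let $f$ be the distance to the first. One of $O\cap\{f>2d/5\}$ and $O\cap\{f<3d/5\}$ has measure at least $1/4$; call it $A$. Let $A'$ be the part of $\operatorname{int}K$ where $f<d/5$ in the first case, and where $f>4d/5$ in the second. Both sets are open, $\pi(A')\ge2\gamma\varepsilon$, and by (5)
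$$\operatorname{dist}(A,A')\ge d/5\ge\sigma\sqrt t,\qquad\text{where }t=\tau/(10C_1)^2 .$$

Intersect each with an open half-space so that $\pi(A)=\gamma(1-2\varepsilon)$ and $\pi(A')=2\gamma\varepsilon$. Let $S=A\cup A'$. For $x\in A$ and $\sigma'\ge\sigma$,
$$g_{\sigma'}(x,S)\le g_\sigma(x,K)<e^{-t},$$
so $\rho_t(x)\le\sigma\sqrt t$. Thus $S$ is $(t,2\varepsilon)$-split with $Z=\emptyset$. If $t\ge C_0\Lambda$, Theorem 1b) gives $\log T(S,\varepsilon)\ge t/9$. Otherwise the claim follows from $T(S,\varepsilon)\ge1$. ∎

We illustrate these results on the hypercube, the region of Smith's experiment.

**Corollary 1:** Let $K=[-1,1]^n$ with $n$ sufficiently large.

a) If $\gamma,\varepsilon\le1/4$ and $\gamma\varepsilon\ge e^{-cn}$, then $\log T_K(\gamma,\varepsilon)\asymp n^{2/3}\log^{1/3}(1/\gamma\varepsilon)$.

b) If $1/4\le\gamma<1$, then
$$c\,(n(1-\gamma))^{2/3}-C\log n\le\log T_K(\gamma,1/8)\le C\,(n(1-\gamma))^{2/3}+C\log n .$$

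**Proof:** The measure $\pi$ is the image of the standard normal law under a coordinatewise 1-Lipschitz map. Gaussian isoperimetry thus gives $\psi\le C$ and $d_K(a)\le C\sqrt{\log(1/a)}$ for $a\le1/4$. Conversely, the set $\{x_1,\dots,x_k\ge1/2\}$ and its negative have measure $4^{-k}$ and are at distance $\sqrt k$. So $d_K(a)\asymp\sqrt{\log(1/a)}$ for $4^{-n}\le a\le1/4$.

For $\sigma\le1$, the function $p(x)=P(|x+\sigma G_1|>1)$ is at most $2/3$ on $[-1,1]$. Its average there is $E\min(1,\sigma|G_1|/2)\asymp\sigma$. Since $g_\sigma(x,K)=\prod_i(1-p(x_i))$, there is an absolute $c_1\in(0,1]$ with
$$\int g_\sigma(x,K)\,d\pi\le e^{-c_1n\sigma},\qquad\int-\log g_\sigma(x,K)\,d\pi\le Cn\sigma.\tag{11}$$
Markov's inequality gives $c_1n\sigma-\log2\le H_K(\sigma)\le Cn\sigma$.

For a), the two terms defining $J_K(\gamma\varepsilon)$ are monotone in opposite directions. They have the same order at $\sigma=(d_K(\gamma\varepsilon)^2/n)^{1/3}\le1$. Hence $J_K(\gamma\varepsilon)\asymp n^{2/3}\log^{1/3}(1/\gamma\varepsilon)$. For $c$ small and $n$ large, this absorbs the terms $C\Lambda$ in Theorem 3.

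For b), put $\eta=1-\gamma$. The upper bound is Theorem 2, since $\Delta\le32\eta$. For the lower bound, let $S$ be the open cube with the slab $|x_1|\le\eta$ removed. Put
$$\sigma=(\eta^2/n)^{1/3},\qquad t=c_1n\sigma/2=\tfrac12c_1(n\eta)^{2/3}.$$
We may assume $t\ge C_0\Lambda$, as otherwise the bound is trivial. By (11), the set $Z=\{x\in S:g_\sigma(x,K)\ge e^{-t}\}$ has $\lambda(Z)\le4e^{-t}\le e^{-t/2}$. Outside $Z$ we have $\rho_t\le\sigma\sqrt t\le\eta$. The two halves of $S\setminus Z$ therefore give a $(t,1/4)$-splitting, and Theorem 1b) applies. ∎

A rescaled cube is isotropic, so part a) shows that the exponent $2/3$ of $n$ in (9) is best possible. Part b) locates the end of polynomial convergence. For $\gamma\ge1/4$, the quantity $T_K(\gamma,1/8)$ is polynomial in $n$ exactly when $1-\gamma=O(n^{-1}\log^{3/2}n)$.

**Corollary 2:** Fix $\gamma,\varepsilon\le1/4$. For $n$ sufficiently large, every isotropic $K$ satisfies $\log T_K(\gamma,\varepsilon)\ge c\sqrt n$. For a ball, $\log T_K(\gamma,\varepsilon)=O(\sqrt n)$.

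**Proof:** In both cases $\Lambda=O(\log n)$, so it suffices to estimate $J_K$. Rescale $K$ to have the content of the ball $B$ of radius $\sqrt n$. The set $B\cap(B+z)$, when nonempty, lies in a ball of radius $(n-|z|^2/4)^{1/2}$. Its content is thus at most $e^{-|z|^2/8}V(B)$. Riesz's rearrangement inequality [20] gives
$$\int g_\sigma(x,K)\,d\pi\le Ee^{-\sigma^2|G|^2/8}=(1+\sigma^2/4)^{-n/2}.$$
Hence $H_K(n^{-1/4})\ge c\sqrt n$.

The ball minimizes the second moment at given content, so some marginal of $\pi$ has variance at least $n/(n+2)\ge1/2$. That marginal is log-concave, so its density is bounded by an absolute constant [8]. Its outer quartiles show that $d_K(1/4)\ge c$. Considering $\sigma\le n^{-1/4}$ and $\sigma\ge n^{-1/4}$ separately, we get $J_K(\gamma\varepsilon)\ge c\sqrt n$.

Now let $K=B$, $\sigma=n^{-1/4}$, $x\in B$ and $x'=(1-2\sigma^2)x$. The event $\{x'\cdot G\le0,\ |G|^2\le2n\}$ has probability at least $1/4$ and implies $x'+\sigma G\in B$. By (2), $g_\sigma(x,B)\ge e^{-4n\sigma^2}/16$, so $H_B(\sigma)=O(\sqrt n)$.

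Finally, the midpoints of two subsets of $B$ at distance $d$ lie in a ball of radius $(n-d^2/4)^{1/2}$. The Brunn–Minkowski inequality then gives $d_B(a)^2\le8\log(1/a)$. Thus $J_B(\gamma\varepsilon)=O(\sqrt n)$. ∎

| Enclosure | Logarithm of the iteration count given by (1), all starts | Order of $\log T_K(\gamma,\varepsilon)$, typical starts |
|---|---|---|
| Ball | order $n$ | $n^{1/2}$ |
| Hypercube | at least order $n$ | $n^{2/3}$ |
| Any isotropic body | at least order $n$ | between $n^{1/2}$ and $n^{2/3}\log^{O(1)}n$ |

Table 1 - Worst Case over Subregions, for Fixed $\gamma,\varepsilon\le1/4$ and Large $n$.
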